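# Non-Sociopathic Inference: Under the Logarithmic Score, Maximum Entropy Is the Only Sound, Neutral Engine That Correct Rules Never Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilkins and Ma call a knowledge base *sociopathic* when all its rules are correct and yet some subset of them performs better. This paper determines which inference engines avoid the problem, in the following setting. Rules state exact conditional probabilities, an engine returns a distribution over cases that satisfies the rules, and performance is the logarithmic score of that distribution. Suppose the engine treats *true* and *false* alike and ignores unused variables. We prove that it has no sociopathic knowledge base if and only if it is maximum entropy. No continuity, independence axiom or optimization principle is assumed.

The proof rests on a classification that needs no symmetry. For linear knowledge about a positive distribution on at least four cases, and any smooth proper score whose potential is steep and has positive definite Hessian, we describe all the non-sociopathic engines. Each is a projection method whose reference point may move as knowledge accumulates, but only monotonically.

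## Contents

1. Introduction
2. Inference Engines and Rule Interactions
3. Classifying Safe Engines
4. Interactions Between Two Constraints
5. Recovering the Ladder
6. From Linear Constraints to Rules
7. Related Work
8. Summary and Conclusion

Appendix 1: Facts About G

References

## 1 Introduction

A system that reasons under uncertainty must draw conclusions that its knowledge does not entail. A true statement can therefore make those conclusions worse. Wilkins and Ma (1989) showed that this happens to certainty factor systems, whatever computation is available, and named the effect sociopathicity. They later found it in Dempster-Shafer reasoning as well (Ma and Wilkins, 1991). Their report ends by proposing a theory of sociopathicity that would cover every technique for uncertain reasoning.

Such a theory cannot examine the techniques one at a time. This paper treats the inference engine as an unknown function, requires that correct rules never harm it, and solves for the function. We show that:

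- (a) Under the logarithmic score, exactly one engine is sound, neutral and free of sociopathicity, and it is maximum entropy (Theorem 1).
- (b) Without neutrality, for linear knowledge about four or more cases and any regular score, the non-sociopathic engines have an explicit common form (Theorem 2).
- (c) Among sound, neutral engines, any fixed departure from maximum entropy is exposed by a finite list of tests (Corollary 1).
- (d) None of the conditions in (a) can be omitted (section 6.2).

That maximum entropy is never harmed follows from a classical identity. The contribution is the converse. Our performance measure scores the probabilities given to whole cases. Wilkins and Ma count misdiagnoses, and we do not claim that maximum entropy never increases that count.

Section 2 defines the terms in (a) and states Theorem 1. Section 3 defines regular scores and states Theorem 2, which is proved in sections 3 to 5. Section 6 deduces Theorem 1.

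We use the following terminology. A *language* $V$ is a finite subset of a fixed infinite supply of Boolean variables. A *case* $\omega$ is a truth assignment to $V$. A *rule* has the form
$$\text{conclude}(B,p)\ \text{:-}\ E,$$
where $B$ is a literal, $E$ is a possibly empty conjunction of literals, and $p\in[0,1]$ is rational. The rule is *correct* for a distribution $P$ on cases if $P(E\wedge B)=p\,P(E)$. Given the base rate of $B$, the number $p$ carries the same information as the certainty factor used by Wilkins and Ma.

A *model* of a set of rules is a distribution for which all of them are correct. A *knowledge base* is a finite set of rules that has a model. A *case library* is a distribution with rational entries. We write $\operatorname{Ent}(P)$ for Shannon entropy and $u$ for the uniform distribution.

## 2 Inference Engines and Rule Interactions

An *engine* is any function that assigns a distribution $Q_V(R)$ to each knowledge base $R$ in each language $V$. It need not be computable. We omit $V$ when it is clear.

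The engine is *sound* if $Q(R)$ is a model of $R$. It is *neutral* if it meets two conditions:

- **(N1)** Exchanging a variable with its negation throughout $R$ makes the same exchange in $Q(R)$.
- **(N2)** Adding to $V$ a variable that $R$ does not mention leaves the inferred distribution on $V$ unchanged.

The loss of an output $q$ when the truth is $P$ is $-\sum_\omega P(\omega)\log q(\omega)$. This equals $\operatorname{Ent}(P)+D(P,q)$, where $D$ is the Kullback-Leibler divergence.

**Definition 1 (Safe Engine)** *A knowledge base $R'$ is sociopathic for $Q$ if there are a model $P$ of $R'$ and a subset $R\subset R'$ with $D(P,Q(R'))>D(P,Q(R))$. An engine is safe if no knowledge base is sociopathic for it.*

The witness $P$ can always be taken to be a case library. The models form a rational polytope, so $P$ can be approximated by rational models with the same support.

For example, consider the engine that returns the model closest to $u$ in Euclidean distance. It is sound and neutral. Let R1 and R2 say that $P(A)=0.7$ and $P(B)=0.7$. Both are correct for a library with seven cases of $A\wedge B$ and three of $\neg A\wedge\neg B$. Table 1 shows that R2 harms this engine.

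| Rules | Engine | $AB$ | $A\bar B$ | $\bar AB$ | $\bar A\bar B$ | Loss |
|---|---|---|---|---|---|---|
| R1 | either | .35 | .35 | .15 | .15 | 1.30 |
| R1, R2 | least squares | .45 | .25 | .25 | .05 | 1.46 |
| R1, R2 | maximum entropy | .49 | .21 | .21 | .09 | 1.22 |

*Table 1: A correct rule harms one engine and helps another.*

Let $\mathrm{ME}(R)$ be the model of greatest entropy. More generally, let $q^*$ minimize $D(\cdot,q)$ over the distributions that satisfy some linear equations, where $q$ is strictly positive. Then every such distribution $P$ satisfies
$$D(P,q)=D(P,q^*)+D(q^*,q) \tag{1}$$
(Csiszár, 1975). Taking $q=u$, the loss of $\mathrm{ME}(R)$ under any model of $R$ is $\operatorname{Ent}(\mathrm{ME}(R))$. Adding rules cannot increase this number, so ME is safe. It is also sound and neutral.

**Theorem 1** *A sound, neutral engine is safe for the logarithmic score if and only if it is maximum entropy.*

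Identity (1) also motivates soundness. A positive output that violates the rules is beaten, under every model, by one that satisfies them.

## 3 Classifying Safe Engines

In sections 3 to 5 we fix a set of $n\ge4$ cases and allow arbitrary linear equations as knowledge. Let $C$ be the set of strictly positive distributions. It is an open convex set of dimension $d=n-1\ge3$. A *flat* is a nonempty intersection of $C$ with an affine subspace. A *hyperplane* is a flat of codimension one. The hyperplanes form a connected manifold $\mathcal H$.

### 3.1 Regular scores

A *regular score* is given by a $C^\infty$ function $G:C\to\mathbb R$, its potential, that has positive definite Hessian and is *steep*: $|\nabla G|\to\infty$ at the boundary. The expected score of $q$ under $P$, and its shortfall, are
$$s_q(P)=G(q)+\nabla G(q)\cdot(P-q),\qquad D(P,q)=G(P)-s_q(P).$$
The logarithmic score has $G=-\operatorname{Ent}$. Appendix 1 lists the three standard facts (F1)–(F3) that we use about $G$.

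An *engine on flats* selects a point $Q(K)\in K$ from every flat $K$. It is *safe* if $s_{Q(K')}\ge s_{Q(K)}$ on $K'$ whenever $K'\subset K$.

### 3.2 Ladder formulation

**Definition 2 (Ladder)** *A rung is a pair $(b,W)$, where $b$ is an affine function and $W$ is a connected component of $\{P\in C:G(P)\ge b(P)\}$. Its edge $\{P\in W:G(P)=b(P)\}$ must be nonempty. A ladder is a family of rungs such that:*

- **(L1)** *If two rungs meet, they can be named $(b,W)$ and $(b',W')$ so that $W'\subset W$ and $b'\ge b$ on $W'$.*
- **(L2)** *Every flat lies in some rung and meets its edge.*

*The engine of the ladder selects the point where the flat meets that edge.*

For maximum entropy, the functions $b$ are constants and the edges lie in level sets of entropy. In general, under the logarithmic score, $b(P)=\sum P(\omega)\log m(\omega)$ for a positive measure $m$. The engine then minimizes cross-entropy relative to $m$, and (L1) limits how $m$ may change as knowledge grows.

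**Theorem 2** *Let $n\ge4$ and let the score be regular. An engine on flats is safe if and only if it is the engine of a ladder.*

**Proof of the if part:** Suppose a flat $K\subset W$ meets the edge at $p$. Then $p$ is the unique minimizer of $G-b$ on $K$, and $s_p=b$ on $K$. Let $K'\subset K$ have rung $(b',W')$ and point $p'$. The two rungs meet.

If $W'\subset W$ and $b'\ge b$ on $W'$, then $s_{p'}\ge s_p$ on $K'$. Otherwise (L1) gives $b\ge b'$ on $W$. Then $G(p')\ge b(p')\ge b'(p')=G(p')$, so $p'=p$.

In both cases $s_{p'}\ge s_p$ on $K'$. Taking $K'=K$ and evaluating at $p$ shows that the selected point does not depend on the rung. The engine is therefore well defined and safe. □

### 3.3 Compatible systems

The converse uses only two consequences of safety. A *compatible system* consists of a point $q_0\in C$ and a point $q_H\in H$ for each hyperplane, such that, writing $s_H=s_{q_H}$:

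- **(C1)** $s_H\ge s_{q_0}$ on $H$.
- **(C2)** If $H$ and $H'$ meet, there is an affine $s\le G$ with $s\ge s_H$ and $s\ge s_{H'}$ on $H\cap H'$.

A safe engine gives a compatible system with $q_0=Q(C)$, $q_H=Q(H)$ and $s=s_{Q(H\cap H')}$. We fix a compatible system throughout sections 4 and 5. It is not assumed to be continuous, or even measurable.

## 4 Interactions Between Two Constraints

For an affine function $b$, let
$$T(b)=\{H\in\mathcal H:\min_H\,(G-b)=0\}.$$
This set is closed in $\mathcal H$. Call $b$ a *benchmark* at $H$ if $H\in T(b)$ and, for all $H'\in T(b)$ near $H$, the point $q_{H'}$ minimizes $G-b$ on $H'$. This section proves the following.

**Proposition 1** *The map $H\mapsto q_H$ is continuous. Every $H$ has a unique benchmark $b_H$, which is continuous in $H$. The benchmark is constant on the connected component of $T(b_H)$ that contains $H$.*

### 4.1 Two inequalities

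Put $k=d-1\ge2$ and choose coordinates $(x,t)\in\mathbb R^k\times\mathbb R$. A chart of $\mathcal H$ consists of the graphs of the functions $\varphi(x)=\xi\cdot x+c$ that meet $C$. We identify the hyperplane with $\varphi$, and $\varphi$ with $(\xi,c)$.

Write the selected point as $(y,\varphi(y))$, where $y=y(\varphi)$. Put
$$G_\varphi(x)=G(x,\varphi(x)),\qquad g(\varphi)=\nabla G_\varphi(y).$$
Thus $g$ is the slope of $s_H$ along $H$. By (F1), $y$ is a smooth function of the pair $(\varphi,g)$.

We work in a compact part $N$ of a chart. The letter $M$ denotes constants that depend only on $N$, $G$ and $q_0$. By (C1) and (F2), the selected points stay in a compact subset of $C$, so $y$ and $g$ are bounded on $N$.

**Lemma 1** *Let $\varphi,\varphi'\in N$ have $\xi\ne\xi'$, with corresponding values $y,g$ and $y',g'$. Let $\delta$ and $\delta'$ be the distances from $y$ and $y'$ to $\{x:\varphi(x)=\varphi'(x)\}$. Then*
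$$|y-y'|\le M(\delta+\delta'), \tag{2}$$
*and, for every unit vector $v\perp\xi'-\xi$,*
$$|v\cdot(g'-g)|\le M(\delta^2+|y-y'|^2). \tag{3}$$

**Proof:** By boundedness, we may assume that the distances on the right of each inequality are small. Let $q,q'$ be the selected points. Take points $z,z'$ on both graphs with $|z-q|\le M\delta$ and $|z'-q'|\le M\delta'$. When $\delta$ is small, $z$ lies in a fixed compact subset of $C$, and likewise for $z'$. Take $s$ from (C2).

For (2), we have
$$G\Big(\frac{z+z'}2\Big)\ge\frac{s(z)+s(z')}2\ge\frac{G(z)+G(z')}2-\frac{D(z,q)+D(z',q')}2 .$$
By (F3), $|z-z'|^2\le M(\delta^2+\delta'^2)$, and (2) follows.

For (3), the intersection of the hyperplanes contains a segment of fixed length centered at $z$, in the direction $(v,\xi\cdot v)$. On it the affine function $s-s_q$ is nonnegative, and its value at $z$ is at most $D(z,q)$. Its slope along the segment is therefore at most $MD(z,q)$ in absolute value. The same holds for $q'$. Subtracting,
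$$|v\cdot(g'-g)|\le M\big(D(z,q)+D(z,q')\big).$$
Since $|z-q'|\le M(\delta+|y-y'|)$, (F3) gives (3). □

### 4.2 Behavior near a point of continuity

Let $U\subset\mathcal H$ be the set of points at which $H\mapsto q_H$ is continuous.

**Lemma 2** *Near any $\varphi_*\in U$, the functions $g$ and $y$ are Lipschitz. In particular, $U$ is open.*

**Proof:** Let $N$ be a ball about $\varphi_*$. Given a base point $\varphi_0$, a *tilt* $\tau\in\mathbb R^k$ and a *shift* $w\in\mathbb R$, put
$$\gamma(\tau,w)=g\big(\varphi_0+\tau\cdot(x-y(\varphi_0))+w\big)-g(\varphi_0).$$
Fix $\eta<1$, small relative to the constants $M$ below. By continuity at $\varphi_*$, there is $r\in(0,\eta]$ such that $|\gamma(\tau,w)|\le\eta$ for all $|\tau|,|w|\le r$ and all $\varphi_0$ near $\varphi_*$, with all these hyperplanes in $N$.

Put $\Theta(\tau,w)=|\gamma(\tau,w)|+|\tau|+|w|$. The perturbation moves $y$ by at most $M\Theta$. So for $\tau\ne\tau'$ and a unit vector $v\perp\tau'-\tau$, inequality (3) gives
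$$|v\cdot(\gamma(\tau',w')-\gamma(\tau,w))|\le M\Big(\frac{(w-w')^2}{|\tau-\tau'|^2}+\Theta(\tau,w)^2+\Theta(\tau',w')^2\Big). \tag{4}$$

1. *Tilts.* Let $m(\rho)=\rho+\sup_{|\tau|\le\rho}|\gamma(\tau,0)|$. Given $0<|\tau|\le\rho\le r/2$, choose $\tau'$ with $\tau'-\tau\perp\tau$ and $|\tau'|=2|\tau|$. The angle between $\tau$ and $\tau'$ is $60^\circ$.

   Compare each of these tilts with $(0,0)$ in (4). Up to errors of $Mm(2\rho)^2$, the vector $\gamma(\tau,0)$ is parallel to $\tau$ and $\gamma(\tau',0)$ is parallel to $\tau'$. Comparing the two tilts with each other, these vectors have the same component along $\tau$, up to the same error. Hence
$$m(\rho)\le\tfrac12m(2\rho)+Mm(2\rho)^2 .$$
   Put $m_j=m(2^{-j}r)$. Since $m_0\le2\eta$ is small, $m_j\le(3/4)^jm_0$. Therefore $2^jm_j\le m_0\prod_i(1+2Mm_i)$ is bounded. So $m(\rho)\le\Lambda\rho$ for $\rho\le r$, with $\Lambda\ge1$ independent of $\varphi_0$.

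2. *Shifts.* Let $0<|w|\le r^2$ and $\gamma(0,w)\ne0$. Let $v$ be the direction of $\gamma(0,w)$, and choose $\tau\perp v$ with $|\tau|^2=|w|$. Comparing $(\tau,0)$ with both $(0,w)$ and $(0,0)$ in (4) gives
$$|\gamma(0,w)|\le M\big(\Lambda^2|w|+|\gamma(0,w)|^2\big).$$
   Since $M\eta\le1/2$, we get $|\gamma(0,w)|\le2M\Lambda^2|w|$.

Any two hyperplanes $\varphi,\varphi'$ near $\varphi_*$ differ by a tilt followed by a shift, each of size $O(|\varphi-\varphi'|)$. So $g$ is Lipschitz near $\varphi_*$, and hence so is $y$. □

We next need the shape of $T(b)$. Let $y^b(\varphi)$ be the $x$-coordinate of the minimizer of $G-b$ on the hyperplane $\varphi$. The minimum value has differential
$$\partial_t(G-b)\,\big(y^b\cdot d\xi+dc\big), \tag{5}$$
where the first factor is evaluated at the minimizer.

If $\min_C(G-b)<0$, this factor is nonzero on $T(b)$, because the gradient of $G-b$ there is a nonzero normal to a graph. If $\min_C(G-b)=0$, then $T(b)$ consists of the hyperplanes through the global minimizer. In both cases $T(b)$ is locally a smooth graph $c=c(\xi)$ with $\nabla c=-y^b$.

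**Lemma 3** *Every $H\in U$ has a unique benchmark $b_H$, and $b_H$ is continuous on $U$.*

**Proof:** Work near $\varphi_*\in U$. The vector fields $X_i=\partial_{\xi_i}-y_i\partial_c$ are Lipschitz, and $g$ is differentiable almost everywhere. At a point of differentiability, (4) shows that the linear map $\tau\mapsto\sum_i\tau_iX_ig$ sends every vector to a multiple of itself. So there is a bounded measurable function $\lambda$ with
$$X_ig_j=\lambda\,\delta_{ij}\quad\text{almost everywhere.} \tag{6}$$

Differentiating $g=\nabla G_\varphi(y)$ along $X_i$ gives
$$\nabla^2G_\varphi(y)\,X_iy=(\lambda-\partial_tG)\,e_i .$$
The matrix $(X_iy_j)$ is therefore symmetric, so $[X_i,X_j]=0$ almost everywhere. Lipschitz vector fields whose bracket vanishes almost everywhere have flows that commute for small times (Rampazzo and Sussmann, 2007).

Let $\Psi(\tau,w)$ be the result of flowing from $\varphi_*+w$ for time $\tau_i$ along each $X_i$. This is a bi-Lipschitz coordinate system near $\varphi_*$, in which $\xi=\xi_*+\tau$ and $X_i=\partial_{\tau_i}$. Call the sets of constant $w$ *leaves*.

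Given $i$, choose $j\ne i$. By (6), in the sense of distributions,
$$\partial_{\tau_i}\lambda=\partial_{\tau_i}\partial_{\tau_j}g_j=\partial_{\tau_j}\partial_{\tau_i}g_j=0 .$$
So $g=\beta(w)+\lambda(w)\xi$ on almost every leaf. Since $g$ is continuous, this holds on every leaf, with $\beta$ and $\lambda$ continuous.

On a given leaf, put $b(x,t)=\beta\cdot x+\lambda t+\beta_0$. The slope of $b$ along the hyperplane $\varphi$ is $\beta+\lambda\xi=g$, so $y=y^b$. By (5), the minimum of $G-b$ is constant along the leaf. Choose $\beta_0$ to make it zero. The leaf is then an open part of $T(b)$. So $b$ is a benchmark at its points, and $b$ is continuous in $w$.

Finally, let $\tilde b$ be any benchmark at a point of the leaf. Near that point, $T(\tilde b)$ is a graph with $\nabla c=-y$. It coincides with the leaf, by uniqueness for Lipschitz differential equations. The function $g$ on the leaf then determines the linear part of $\tilde b$, and the zero minimum determines its constant term. So $\tilde b=b$. □

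### 4.3 Continuity everywhere

Fix $\varphi_*$ and $a\in\mathbb R^k$. Call a unit vector $e$ an *approach direction* if there are $\varphi_j\to\varphi_*$ with $\xi_j\ne\xi_*$ such that
$$y(\varphi_j)\to a,\qquad \frac{\varphi_j-\varphi_*}{|\xi_j-\xi_*|}\to e\cdot(x-a).$$
The approach directions form a closed set.

**Lemma 4** *If, for every unit vector $e$, either $e$ or $-e$ is an approach direction, then $\varphi_*\in U$.*

**Proof:** Let $\varphi'_j\to\varphi_*$ be any sequence, possibly constant, with $y(\varphi_j')\to a'$. Choose an approach direction $e\perp a'-a$, with its sequence $\varphi_j$. Passing to a subsequence of the $\varphi'_j$, assume $|\varphi'_j-\varphi_*|=o(|\xi_j-\xi_*|)$.

Then $(\varphi_j-\varphi'_j)/|\xi_j-\xi'_j|$ tends to $e\cdot(x-a)$, which vanishes at both $a$ and $a'$. So $\delta,\delta'\to0$ in (2), and $a'=a$. Since $y$ is locally bounded, it is continuous at $\varphi_*$. □

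**Proof of Proposition 1:**

1. *Benchmarks extend over whole components.* Fix $b$. The set $U_b=\{H\in U:b_H=b\}$ is open in $T(b)$. Suppose it is not closed. Then some graph patch of $T(b)$ contains an open $\xi$-ball that lies in $U_b$ and has a boundary point $\varphi_*\notin U_b$.

   Put $a=y^b(\varphi_*)$. On the ball $y=y^b$, and $\nabla c(\xi_*)=-a$. So every direction pointing into the ball is an approach direction, and by closedness so is every tangent direction. Lemma 4 gives $\varphi_*\in U$. Lemma 3 then gives $\varphi_*\in U_b$, a contradiction. Thus $U_b$ is a union of components of $T(b)$.

2. *$U$ is closed.* Let $\varphi_j\in U$ tend to $\varphi_*$, and pass to a subsequence with $y(\varphi_j)\to a$. Let $N$ be a ball about $\varphi_*$. By step 1, the component of $T(b_{\varphi_j})$ through $\varphi_j$ has slope $\nabla c=-y$, which is bounded in $N$. This component is closed and is locally a graph. So there is $\rho_0>0$ such that, for all large $j$ and all unit $e$, the segment $\xi_j+\rho e$, $0\le\rho\le\rho_0$, lifts to a curve in that component within $N$.

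   Along the curve, $g$ changes by $\lambda_j\rho e$, where $\lambda_j$ is the coefficient of $t$ in the benchmark. Since $g$ is bounded, so are the $\lambda_j$. Hence $y$ changes by $O(\rho)$, uniformly in $j$, and the curve is
$$\varphi_j+\rho\,e\cdot(x-y(\varphi_j))+O(\rho^2).$$
   Let $\rho=\rho_j\to0$ so slowly that $|\varphi_j-\varphi_*|=o(\rho_j)$. This shows that every $e$ is an approach direction, so $\varphi_*\in U$.

3. *$U$ is not empty.* Let $q_0\in H$ and $H_j\to H$. Choose $z_j\in H_j$ with $z_j\to q_0$. By (C1), $D(z_j,q_{H_j})\le D(z_j,q_0)\to0$. So $q_{H_j}\to q_0=q_H$, and $H\in U$. The benchmark at such an $H$ is $s_{q_0}$.

Since $\mathcal H$ is connected, $U=\mathcal H$. Lemma 3 and step 1 give the remaining claims. □

## 5 Recovering the Ladder

### 5.1 The rungs of a compatible system

To each hyperplane $H$ attach the rung $(b_H,W)$ whose component $W$ contains $H$. These are the *rungs of the system*. One of them is the *bottom rung* $(s_{q_0},C)$, whose edge is $\{q_0\}$.

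**Proposition 2** *The rungs of the system form a ladder. Distinct rungs have disjoint edges, and only the bottom rung contains $q_0$. Every flat $K\ne C$ lies in a hyperplane $H$ with $q_H\in K$.*

**Proof:** Say that a hyperplane *touches* a rung if it lies in the rung and meets its edge.

1. *Shape of a rung.* Let $(b,W)$ be a rung of the system, and let $o$ minimize $G-b$ on $C$. Suppose first that the minimum is negative. Since $G-b$ increases strictly along rays from $o$, the set $W$ retracts radially onto its edge. So the edge is a connected smooth hypersurface, it is the boundary of $W$ in $C$, and $C\setminus W$ is star-shaped. The touching hyperplanes are the tangents to the edge. If instead the minimum is zero, they are the hyperplanes through $o$.

   In both cases the touching hyperplanes form a connected subset of $T(b)$. By Proposition 1, each has benchmark $b$ and selects its point of contact. In the second case one of them contains $q_0$, so the rung is the bottom rung.

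2. *Every flat $K\subset W$ of codimension at least two lies in a touching hyperplane.* The hyperplanes containing $K$ form a connected family, on which $\min_H(G-b)$ is continuous. This minimum is at most zero for a member through $o$. If $p$ minimizes $G-b$ on $K$, the minimum is at least zero for a member on which $s_p-b$ is constant. So it is zero for some member. That member is connected and contains $K$, so it lies in $W$.

   In particular, if $q_0\in W$, a touching hyperplane passes through $q_0$. Then $b=s_{q_0}$, and the rung is the bottom rung.

3. *Edges are disjoint.* Suppose $p$ lies on the edges of two distinct rungs. By step 2, neither is the bottom rung. By step 1, their tangent hyperplanes $H,H'$ at $p$ differ. Move $p$ along the first edge to $p_\varepsilon=p+\varepsilon v+O(\varepsilon^2)$, where $v\ne0$ is parallel to $H\cap H'$. Let $H_\varepsilon$ be the tangent at $p_\varepsilon$.

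   The point $p$ is within $O(\varepsilon^2)$ of $H_\varepsilon$, and $p_\varepsilon$ is within $O(\varepsilon^2)$ of $H'$. The angle between these hyperplanes stays away from zero. Apply (2) to $H_\varepsilon$ and $H'$ in a common chart. Its right side is $O(\varepsilon^2)$ and its left side is of exact order $\varepsilon$, a contradiction.

4. *Rungs that meet are nested.* We may assume that they are distinct and that neither is the bottom rung. The edge of $W'$ is connected and misses the boundary of $W$. So it lies outside $W$ or inside $W$. In the first case, $W$ meets $W'$ without meeting its boundary, so $W\subset W'$. In the second, the connected set $C\setminus W$ misses the boundary of $W'$ and contains $q_0\notin W'$, so $W'\subset W$.

5. *Nested rungs are ordered.* Let $P\in W'\subset W$. By step 2, some hyperplane $H'$ through $P$ touches $(b',W')$, say at $p'$. The flat spanned by $P$ and $p'$ lies in $W$ and has codimension at least two. So it lies in a hyperplane $H$ touching $(b,W)$.

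   Take $s$ from (C2). On $H\cap H'$, the affine function $s-s_{H'}$ is nonnegative and vanishes at $p'$, so it vanishes identically. Therefore $b'(P)=s_{H'}(P)\ge s_H(P)=b(P)$. This proves (L1).

6. *Every flat is reached.* Only flats $K$ of codimension at least two need an argument. Fix $z\in K$. For a unit normal $\nu$ to $K$, let $H_\nu$ be the hyperplane through $K$ with normal $\nu$. Let $F(\nu)$ be the component of $q_{H_\nu}-z$ normal to $K$.

   The map $F$ is continuous and even, and $F(\nu)\perp\nu$. If it never vanished, $F/|F|$ would be a map of the sphere of normals to itself that is homotopic to the identity, and so has degree one. But an even map of a sphere has even degree. Hence $q_{H_\nu}\in K$ for some $\nu$. This proves the last claim and (L2). □

**Proof of Theorem 2, only if part:** Apply Proposition 2 to the system of a safe engine. Given $K\ne C$, take $H\supset K$ with $q_H\in K$. Safety at $P=q_H$ gives $D(q_H,Q(K))\le0$. So $Q(K)=q_H$, which is the point that the ladder selects. The bottom rung accounts for $K=C$. □

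### 5.2 Symmetric ladders

**Proposition 3** *Let the score be logarithmic and $q_0=u$. Suppose $q_{\sigma H}=\sigma q_H$ for all $\sigma$ in a group that permutes the cases transitively. Then $q_H$ maximizes entropy on $H$ whenever that maximum exceeds $\log2$.*

**Proof:** By Proposition 2, each $p\in C$ lies on exactly one edge. The corresponding affine function is continuous in $p$. Indeed, if $q_{H_j}\to p$, the $H_j$ lie in a compact set, and each of their limit points $H$ has $q_H=p$. Continuity of $b_H$ then applies.

Let $p_h$ be the point of entropy $h$ on the segment from $u$ to a fixed vertex. Let $(b_h,W_h)$ be the rung whose edge contains it. Put
$$I=\{h\in(\log2,\log n]: b_h\text{ is a constant function}\}.$$
For $h\in I$ the constant is $-h$. The set $I$ contains $\log n$ and is relatively closed. We show that it is relatively open.

Let $h_0\in I$, and put
$$S=\{(1-\varepsilon)P+\varepsilon u: P\text{ is supported on at most two cases}\}.$$
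Choose $\varepsilon>0$ so small that $\operatorname{Ent}<h_0$ on $S$. The set $S$ is compact, connected and invariant under permutations. It meets our segment at a point $z$. For $h<\log n$ near $h_0$, we have $G>b_h$ on $S$, and $p_h$ lies between $u$ and $z$.

The convex function $G-b_h$ vanishes at $p_h$. So it is nonnegative on at least one of the segments $[u,p_h]$ and $[p_h,z]$. The first is impossible because $u\notin W_h$. Hence $S\subset W_h$.

Each $\sigma$ in the group maps rungs of the system to rungs of the system. The sets $W_h$ and $\sigma W_h$ both contain $S$, so they are nested. Since $\sigma$ has finite order, they are equal. They therefore have the same edge and belong to the same rung. Thus $b_h$ is invariant, and by transitivity it is constant. So $I=(\log2,\log n]$.

Finally, $\{P\in C:\operatorname{Ent}(P)\le h\}$ is connected for $h>\log2$. Moving $P$ toward the vertex of its largest mass does not increase entropy, and a set like $S$ joins small neighborhoods of the vertices. This set is therefore $W_h$. A hyperplane with maximum entropy $h$ touches this rung at its maximum entropy point, and so selects that point. □

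## 6 From Linear Constraints to Rules

### 6.1 Proof of Theorem 1

The if part was shown in section 2. Let $Q$ be sound, neutral and safe. The difficulty is that rules in a fixed language express only a thin set of hyperplanes. We express the others with an extra variable that is almost a fair coin.

Write $\pi$ for a fair coin. By (N1), the empty knowledge base has output $u$. By (N1) and (N2), for a fresh variable $Z$,
$$Q_{V\cup\{Z\}}(R)=Q_V(R)\otimes\pi. \tag{7}$$

1. *Input transformation:* Fix $V$ with at least two variables. Let $f$ be a rational-valued function on cases that takes both signs, and put $H_f=\{P\in C:f\cdot P=0\}$. These *rational hyperplanes* are dense in $\mathcal H$.

   For a fresh variable $Z$ and a small rational $\varepsilon>0$, let $R(f,Z,\varepsilon)$ consist of the rules
$$\text{conclude}(Z,\tfrac12+\varepsilon f(\omega))\ \text{:-}\ \omega\quad\text{for each case }\omega,$$
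   together with the rule $P(Z)=\frac12$. Let $\kappa$ be the conditional distribution of $Z$ that these rules specify. The models are exactly the distributions $P\otimes\kappa$ with $f\cdot P=0$. Moreover,
$$D(P\otimes\kappa,\,q\otimes\kappa)=D(P,q),\qquad D(P\otimes\kappa,\,q\otimes\pi)=D(P,q)+O(\varepsilon^2). \tag{8}$$

2. *Output transformation:* By soundness, the output on $R(f,Z,\varepsilon)$ has the form $q^\varepsilon\otimes\kappa$. Comparison with the empty knowledge base gives $D(P,q^\varepsilon)\le D(P,u)+O(\varepsilon^2)$ on $H_f$. So every limit point of $q^\varepsilon$ as $\varepsilon\to0$ lies in $H_f$ and satisfies (C1) with $q_0=u$.

   Take a second encoding $R(f',Z',\varepsilon')$ with $Z'\ne Z$, where $H_{f'}$ meets $H_f$. Merge the two rule sets. Also add the rules that give $Z'$ probability $\frac12+\varepsilon'f'(\omega)$ under each premise $\omega\wedge Z$ and $\omega\wedge\neg Z$. The output has the form $\hat q\otimes\kappa\otimes\kappa'$. Safety, (7) and (8) give, for $P\in H_f\cap H_{f'}$,
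$$D(P,\hat q)\le\min\{D(P,q^\varepsilon),\,D(P,q'^{\,\varepsilon'})\}+O(\varepsilon^2+\varepsilon'^2).$$
   Hence, for any limit points $q,q'$ of the two encodings, there is $\hat q\in C$ with
$$D(P,\hat q)\le\min\{D(P,q),D(P,q')\}\quad\text{on }H_f\cap H_{f'}. \tag{9}$$

   If $H_f=H_{f'}$, taking $P=q$ and $P=q'$ gives $q=\hat q=q'$. Two encodings that use the same fresh variable can each be compared with a third. So $q_H=\lim q^\varepsilon$ exists and depends only on $H=H_f$. Inequality (9) is then (C2). By (N1), the map $H\mapsto q_H$ commutes with negation of variables, and these negations act transitively on cases.

   For every other hyperplane $H$, choose rational $H_j\to H$ along which $q_{H_j}$ converges, and let $q_H$ be the limit. Conditions (C1) and (C2) pass to the limit. Here (F2) keeps the points in $C$ and the functions $s$ bounded, and the intersection of two distinct hyperplanes that meet varies continuously.

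   We thus have a compatible system. It is continuous by Proposition 1, so it commutes with negations everywhere. By Proposition 3, $q_H$ maximizes entropy on every rational hyperplane whose maximum entropy exceeds $\log2$.

3. *Justification:* Let $R$ be any knowledge base. Add two fresh variables, with rules that make each a fair coin given every assignment to the earlier variables. By (7) and safety at $P=Q(R)\otimes\pi\otimes\pi$, the new output is this same $P$. Maximum entropy changes in the same way. So we may assume that $R$ already contains such rules. Then $p^*=\mathrm{ME}(R)$ has entropy at least $\log4$.

   Write the rules of $R$ as rational equations $f_i\cdot P=0$. Let $f=\sum_i\theta_if_i$ be a rational combination that takes both signs, and put $H=H_f$. Since $f\cdot p^*=0$, the maximum entropy on $H$ is at least $\log 4$, and step 2 applies.

   The models of $R\cup R(f,Z,\varepsilon)$ are the distributions $P\otimes\kappa$ with $P$ a model of $R$. Write the output as $\hat q^{\,\varepsilon}\otimes\kappa$. Comparison with $R$ at $P=Q(R)$ gives $D(Q(R),\hat q^{\,\varepsilon})=O(\varepsilon^2)$, so $\hat q^{\,\varepsilon}\to Q(R)$. Comparison with $R(f,Z,\varepsilon)$ at $P=p^*$ gives $D(p^*,\hat q^{\,\varepsilon})\le D(p^*,q^\varepsilon)$. By lower semicontinuity, (1) and Gibbs' inequality,
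$$D(p^*,Q(R))\le D(p^*,q_H)=\operatorname{Ent}(q_H)-\operatorname{Ent}(p^*)\le\log\sum_\omega e^{f(\omega)}-\operatorname{Ent}(p^*). \tag{10}$$

   One of the coin rules has an $f_i$ that is not identically zero on the support of $p^*$. So the same is true of $f$ for all $\theta$ outside a proper subspace. Such an $f$ takes both signs, because $f\cdot p^*=0$. Thus the outer inequality in (10) holds for a dense set of $\theta$, and by continuity for all $\theta$.

   By the minimax theorem,
$$\inf_\theta\log\sum_\omega e^{f(\omega)}=\inf_\theta\max_P\big(\operatorname{Ent}(P)+f\cdot P\big)=\operatorname{Ent}(p^*).$$
   Hence $D(p^*,Q(R))=0$, and $Q(R)=\mathrm{ME}(R)$. □

Call a pair of knowledge bases $R\subset R'$, together with a case library for which $R'$ is correct, a *test*.

**Corollary 1** *Fix a knowledge base $R_0$ in a language $V$, and $\delta>0$. There are $\varepsilon>0$ and finitely many tests with the following property. For every sound, neutral engine with $|Q(R_0)-\mathrm{ME}(R_0)|\ge\delta$, the added rules in one of these tests raise the logarithmic loss by more than $\varepsilon$.*

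**Proof:** These engines form a compact subset of a product of simplices. Failing a test by more than $\varepsilon$ is the open condition
$$\prod_\omega Q(R')(\omega)^{P(\omega)}<e^{-\varepsilon}\prod_\omega Q(R)(\omega)^{P(\omega)},$$
with products over the support of $P$. By Theorem 1, these open sets cover the compact set as the test and $\varepsilon$ vary. Take a finite subcover and its smallest $\varepsilon$. □

### 6.2 Examples showing that the conditions are needed

The least squares engine of section 2 lacks only safety. The engine that always returns $u$ lacks only soundness. Minimum cross-entropy relative to independent coins of bias $1/3$ lacks only (N1).

The next engine lacks only (N2). If $\operatorname{Ent}(\mathrm{ME}(R))\ge\log2$, it returns $\mathrm{ME}(R)$. Otherwise every model of $R$ gives more than half its mass to one case. By convexity this is the same case $\omega_0$ for all models. Choose $\alpha>0$ so that the maximum of
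$$\operatorname{Ent}(P)+\alpha P(\omega_0)$$
over the models equals $\log2$, and return the maximizer.

By (1), the loss of this output under any model $P$ is $\log2-\alpha P(\omega_0)$. Adding rules can only increase $\alpha$, so the engine is safe. On the rules $P(A)=P(B)=0.99$, it gives $A$ and $B$ the odds ratio $e^\alpha$, whereas maximum entropy makes them independent. The same construction on flats shows that the threshold $\log2$ in Proposition 3 cannot be lowered.

Proposition 1 also needs at least four cases. With three, the only proper flats are lines and points. The maximum entropy output on a single line that misses $u$ can then be moved slightly without causing harm, so a safe engine need not be continuous.

## 7 Related Work

The theme of *correct knowledge being harmful* comes from Wilkins and Buchanan (1986) and Wilkins and Ma (1989). They fix an engine and ask which rules to delete. Later work also quantifies over methods. Peng et al. (2024) show that a deterministic way of combining calibrated predictions can fall below the least accurate predictor, unless it essentially always defers to one of them. Whitmeyer (2026) is closest in spirit to Theorem 1. He singles out Bayes' law, within broad classes of updating rules, by requiring that more informative experiments be more valuable. That result concerns signals under a given prior and ranges over all decision problems. Here knowledge consists of constraints on an unknown distribution, and one score suffices. Mohri et al. (2025) obtain rigidity results for mechanisms that must improve on a baseline under a whole family of Bregman divergences.

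The theme of *characterizing maximum entropy* has mostly been pursued through consistency axioms (Shore and Johnson, 1980; Paris and Vencovská, 1990; Csiszár, 1991; Trésor et al., 2026). These prescribe how an engine must treat separate subsets of cases or separate systems, and their force has been disputed (Uffink, 1995). Theorem 1 derives that behavior from a requirement on performance. It does assume the logarithmic score, which those characterizations do not. Our strategy of studying a selection rule through the hyperplanes on which it selects each point follows Csiszár (1991), who assumes continuity.

Maximum entropy also has a *minimax justification*: it minimizes the worst-case logarithmic loss (Topsøe, 1979; Grünwald and Dawid, 2004). Under linear constraints its loss is the same for every model, which gives the easy half of Theorem 1. That justification requires the reasoner to rank outputs by their worst case. Safety asks only that the engine never do worse than it would have done with fewer rules. For sound, neutral engines, the minimax property then follows.

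Two ideas in the proof have classical relatives. Ladders resemble the monotone path solutions of bargaining theory (Thomson and Myerson, 1980). The argument that $\lambda$ is constant in Lemma 3 adapts the usual proof that a totally umbilical surface is part of a sphere or a plane.

## 8 Summary and Conclusion

For rules that state exact conditional probabilities and are judged by the logarithmic score, a sound, neutral engine can avoid sociopathicity in exactly one way. Maximum entropy never benefits from deleting a correct rule. Every other such engine benefits on some case library. The reason is that the answer to two constraints together must improve on both separate answers. With four or more cases and a regular score, this forces the answers to linear constraints onto a ladder.

Three questions remain outside these results. Theorem 2 does not cover scores that are not steep, such as the Brier score or the count of misdiagnoses. It does not cover rules with interval-valued strengths. Finally, Corollary 1 gives no explicit bound on the size of the tests or on the amount of harm.

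## Appendix 1: Facts About G

- **(F1)** For every affine $b$ and flat $K$, the function $G-b$ has a unique minimizer on $K$. Steepness excludes a minimum at the boundary, because the outward derivative along a segment tends to $+\infty$ there (Rockafellar, 1970, Lemma 26.2). By the implicit function theorem, the minimizer depends smoothly on $b$ and on $K$, among flats of a given dimension.
- **(F2)** Let $z$ range over a compact subset of $C$. Affine functions $s\le G$ for which $s(z)$ is bounded below form a bounded family, since $G$ is bounded on a ball of fixed radius about $z$. In particular, if $D(z,q)$ is bounded then so is $\nabla G(q)$, and $q$ stays in a compact subset of $C$.
- **(F3)** On a compact convex subset of $C$, both $D(z,z')$ and $\frac12(G(z)+G(z'))-G(\frac{z+z'}2)$ lie between positive multiples of $|z-z'|^2$. This is Taylor's theorem.
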